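# Optimal round complexity of Z-matrix quadratic problems with separable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex quadratic problems in which each of $N$ agents owns one block of variables and one quadratic equality or inequality constraint. We assume that the Z-matrix condition of Zazo and Zazo holds in coordinates known to the agents, and ask how many rounds of communication between coupled agents are needed to approach the global optimum.

Suppose that the blocks have at most $n$ variables, and that the constraint sets are bounded or a bound on a solution is known. We give a first-order method with no central step whose duality gap after $T$ rounds is at most $96nL/T^2$, where $L$ measures the total size of the objective. Conversely, already for $n=2$, every algorithm has worst-case error at least $L/(500T^2)$, even with unlimited messages.

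For blocks of arbitrary size we consider sphere or ball constraints and objectives with nonpositive coefficients. With unlimited messages, relative accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\log N)$ rounds when $\varepsilon\le10^{-4}$ and $N\ge1/\varepsilon$. We apply the first method to robust least squares with arbitrary groups of uncertain entries.

## 1 Introduction

Quadratically constrained quadratic problems (QCQPs) remain NP-hard when their constraints act on disjoint blocks of variables, since they include max-cut. A sign condition changes this. Strong duality for Z-matrix data goes back to Zhang [2] and to Kim and Kojima [3], with extensions in [4, 5]. Zazo and Zazo [1] derived it for separable constraints that may be indefinite and may be equalities.

Their purpose was to solve large problems of this type globally and in a distributed way. The algorithm in [1, Sect. 5.2] runs its inner loop in parallel, but each outer iteration needs a centralized projection onto a semidefinite constraint, and no rate is given. This leaves two questions. Can the central step be removed? How much communication does global optimality require?

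For a single block, the Lanczos method and its relatives reach accuracy $\varepsilon$ with about $\varepsilon^{-1/2}$ matrix–vector products [10, 11]. We know of no comparable guarantee for an arbitrary number of blocks, even for a centralized first-order method. Horst's block power iteration [8] is distributed, and the global solutions of the underlying problem were studied for nonnegative matrices in [9]. Low-rank factorizations of diagonally constrained semidefinite programs with Z-matrix objectives have a benign landscape [6]. Consensus ADMM applies to general QCQPs [7]. None of these results provides an accelerated global rate.

The problem becomes convex in the squared variables, but standard acceleration [12, 13] does not apply to it, because the gradient is unbounded near the coordinate hyperplanes. The analysis of hidden convexity in [14] needs a change of variables with a Lipschitz inverse, which excludes squaring. Accelerated Bregman methods have no guaranteed $1/T^2$ rate in the entropy geometry [15], and relative smoothness alone does not permit acceleration [16].

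We prove matching upper and lower bounds in two regimes. Both assume that the agents know coordinates in which the sign condition holds.

1. **Blocks of bounded size.** For bounded constraint sets, a deterministic method achieves a certified error of at most $96nL/T^2$ (Theorem 2). In each round an agent sends two numbers per variable to its neighbors. No agent needs any global information, and the bound involves no diameter, spectral gap or condition number. No algorithm improves on this by more than a constant factor for fixed $n\ge2$ (Theorem 1(a)).
2. **Blocks of arbitrary size.** With unlimited messages, $O(\varepsilon^{-1/2}\log N)$ rounds reduce the error to $\varepsilon$ times the coupling term at an optimum (Theorem 3). Unbounded constraint sets are allowed if the dual is strictly feasible. For $\varepsilon\le10^{-4}$ and $N\ge1/\varepsilon$ this number of rounds is optimal, including the logarithm (Theorem 1(b)).

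For comparison, max-cut needs $\Omega(\varepsilon^{-1}\log N)$ rounds [19]. We also show that the $1/T^2$ rate is impossible when the correct signs exist but are not given (Proposition 1). We do not determine the best dependence on $n$ for algorithms with short messages.

The first method builds on accelerated dual averaging [12, 13], with coordinatewise weights in the spirit of [22]. Its new element is a regularizer whose weights may both increase and decrease, yet cost only a constant per round. The second method combines the IMS localization formula [20] with the averaging of overlapping local solutions used for linear programs in [18]. The lower bounds use indistinguishability of local views, as in [17, 18].

Section 2 sets up the problem, its dual bounds and the communication model. Section 3 gives the lower bounds, Section 4 the algorithms, and Section 5 the application. The longer proofs are in Appendices A and B.

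### 1.1 Notation

Indices $i,j,\alpha\in\mathcal N=\{1,\dots,N\}$ refer to blocks, and $k,l\in\{1,\dots,p\}$ to coordinates. Block $i$ has coordinate set $I_i$ of size $n_i$, and $n=\max_i n_i$. The block containing $k$ is $i(k)$. Inequalities, products, quotients, square roots and positive parts of vectors are taken entrywise. The symbol $\unlhd$ stands for $\le$ or $=$, and may differ between constraints. We write $\operatorname{osc}h=\max h-\min h$.

## 2 Problem formulation

We study

$$
\min_x\ f_0(x)=x^TA_0x+2b_0^Tx\qquad\text{s.t.}\quad x_i^TA_ix_i+c_i\unlhd0\quad\forall i\in\mathcal N,
\tag{QP}
$$

where $A_0$ is symmetric. The *error* of a feasible point is the amount by which its objective exceeds the minimum.

**Assumption 1 (sign condition).** The problem is feasible, each constraint matrix $A_i$ is diagonal, and the off-diagonal entries of $A_0$ and all entries of $b_0$ are nonpositive.

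The hypothesis of [1, Sect. 3.1] gives this form after an affine change of variables in each block and a change of signs. No matrix is assumed to be definite.

Replacing $x$ by $|x|$ preserves feasibility and does not increase $f_0$. We may therefore put $x=\sqrt y$. Let $M$ be minus the off-diagonal part of $A_0$, and define

$$
h_i(y_i)=-\sum_{k\in I_i}\big((A_0)_{kk}y_k+2(b_0)_k\sqrt{y_k}\big),\qquad
\mathcal Y_i=\Big\{y_i\ge0:\sum_{k\in I_i}(A_i)_{kk}y_k+c_i\unlhd0\Big\}.
$$

Then (QP) is equivalent to

$$
F^*=\max_{y\in\mathcal Y}F(y),\qquad F=f+h,\qquad f(y)=\sqrt y^{\,T}M\sqrt y,\qquad h(y)=\sum_ih_i(y_i),
\tag{P}
$$

where $\mathcal Y=\prod_i\mathcal Y_i$. We call $f$ the *coupling term*. It is nondecreasing and homogeneous of degree one.

**Assumption 2 (boundedness).** Each $\mathcal Y_i$ is compact.

This holds for ellipsoids and their surfaces. For other constraints it can be arranged if each agent knows a bound on $\|x_i\|$ that holds at a fixed optimal solution. Adding that bound to $\mathcal Y_i$ does not change $F^*$.

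Under Assumption 2 we delete the coordinates that vanish on $\mathcal Y$ and rescale the others so that $\max_{\mathcal Y}y_k=1$. For each $k\in I_i$, fix $\pi^k\in\mathcal Y_i$ with $\pi^k_k=1$. The scale of the problem is

$$
L_i=\sum_{k\in I_i}\sum_lM_{kl}+\operatorname{osc}_{\mathcal Y_i}h_i,\qquad L=\sum_iL_i .
\tag{1}
$$

Thus $L\le\sum_{k,l}|(A_0)_{kl}|+2\|b_0\|_1$ in the rescaled coordinates. A block with $L_i=0$ does not affect the problem and is discarded.

Under Assumption 2, our upper bounds use only that $M$ is symmetric and nonnegative, that each $\mathcal Y_i\subset\mathbb R_+^{n_i}$ is convex, and that each $h_i$ is concave and continuous.

We call an instance *nonnegative* if all constraints are unit spheres or unit balls and all coefficients of $-f_0$ are nonnegative. For such an instance with optimal solution $y^*$,

$$
F^*\ge f(y^*)\qquad\text{and}\qquad F^*\ge L/n .
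\tag{2}
$$

The first inequality holds because $h\ge0$. The second follows by evaluating $F$ at $y_k=1/n_{i(k)}$.

### 2.1 Dual formulation

If $\operatorname{diag}(g)\succeq M$, then $f(y)\le\langle g,y\rangle$ for all $y\ge0$, and hence

$$
F^*\le\Theta(g):=\sum_i\max_{y_i\in\mathcal Y_i}\big(\langle g_i,y_i\rangle+h_i(y_i)\big).
\tag{3}
$$

Each term of $\Theta(g)$ belongs to a single agent. The classical Collatz–Wielandt ratios supply admissible vectors $g$ without any projection.

**Lemma 1.** Let $q>0$ and $g=(Mq)/q$. Then $\operatorname{diag}(g)\succeq M$, and for all $y\ge0$,

$$
0\le\langle g,y\rangle-f(y)\le2\sum_kg_k(\sqrt{y_k}-q_k)^2 .
$$

*Proof.* For every vector $v$,

$$
v^T(\operatorname{diag}(g)\mp M)v=\tfrac12\sum_{k,l}M_{kl}q_kq_l\Big(\frac{v_k}{q_k}\mp\frac{v_l}{q_l}\Big)^2\ge0 .
$$

So $K=\operatorname{diag}(g)-M$ satisfies $0\preceq K\preceq2\operatorname{diag}(g)$. Since $Kq=0$, we have $\langle g,y\rangle-f(y)=(\sqrt y-q)^TK(\sqrt y-q)$. ∎

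**Remark 1.** Suppose that $A_i\succ0$ and $c_i<0$ for all $i$. Each maximization in (3) then has a Lagrange multiplier $\lambda_i$ for its linear constraint. With these multipliers the Lagrangian of (QP) is bounded below by $-\Theta(g)$. Thus $g$ also yields a feasible point of the semidefinite dual used in [1].

### 2.2 Communication model

Agent $i$ knows its constraint and its rows of $A_0$ and $b_0$. Two agents are *neighbors* if $A_0$ couples their blocks. In one round, all agents exchange messages with their neighbors. At the end, each agent outputs a feasible block. Local computations are exact and are not counted.

For the lower bounds we allow messages of any size, distinct identifiers, knowledge of the network and shared randomness. The only restriction is that, after $T$ rounds, an output depends on the problem data only through the agents within distance $T$. This is the restriction imposed by the LOCAL model [17].

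## 3 Analysis of the round complexity

We first construct instances in which an agent cannot tell its best coordinate from a slightly worse one. We then apply the construction to two networks.

Let $\mathcal G$ be a graph on $\mathcal N$ with degrees at most three and Laplacian $\Lambda$. The matrix $P=I-\Lambda/3$ is symmetric, nonnegative and stochastic. Write $P_S$ for its principal submatrix on $S\subseteq\mathcal N$.

Given a family $\mathcal S$ of proper subsets of $\mathcal N$, give agent $i$ one variable $x_{i,S}$ for each $S\in\mathcal S\cup\{\mathcal N\}$ that contains $i$. Impose $\|x_i\|=1$ and set

$$
-f_0(x)=\sum_{S\in\mathcal S\cup\{\mathcal N\}}\ \sum_{i,j\in S}P_{ij}\,x_{i,S}\,x_{j,S}.
\tag{4}
$$

This is a nonnegative instance with network $\mathcal G$. Each agent receives its variables in some order, without the names $S$.

**Lemma 2.** Suppose that $\lambda_{\max}(P_S)\le1-\gamma$ for all $S\in\mathcal S$, where $\gamma>0$. Call $i$ *covered* if some $S\in\mathcal S$ contains the ball of radius $T+1$ around $i$, and let $N_0$ be the number of covered agents. For every $T$-round algorithm, some ordering of the variables within the blocks gives expected error at least $\gamma N_0/2$.

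*Proof.* See Appendix A.

**Theorem 1.** The following hold for every, possibly randomized, $T$-round algorithm.

(a) For $T\ge1$, there are nonnegative instances with $n=2$, on arbitrarily large rings, on which the expected error is at least $L/(500T^2)$.

(b) Let $0<\varepsilon\le10^{-4}$, $N\ge1/\varepsilon$ and $T\le\log_2N/(60\sqrt\varepsilon)$. There is a nonnegative instance with at most $N$ agents on which the expected error exceeds $\varepsilon F^*$.

*Proof.* See Appendix A.

The next result explains why the agents must be given the coordinates of Assumption 1.

**Proposition 1.** Suppose the agents are only promised that Assumption 1 holds after an unknown change of signs. Then every $T$-round algorithm has expected error at least $L/(T+2)$ on some instance with $n=1$.

*Proof.* See Appendix A.

## 4 Algorithms

### 4.1 Accelerated method with short messages

Let Assumptions 1 and 2 hold. Define

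$$
\beta_t=(t+15)^2,\qquad B_t=\sum_{s=1}^t\beta_s,\qquad C_k=L_{i(k)},\qquad\psi(s)=2s-s^2 .
$$

**Algorithm 1** (run by every agent $i$, for all $k\in I_i$).

*Initialization.* Set $U^0_k=V^0_k=\beta_0$ and $G^0_k=0$. Let $z_i^0$ maximize $\sum_{k\in I_i}\psi(z_k)$ over $\mathcal Y_i$.

*Round $t=1,\dots,T$.* For $s\in[0,1]$, write

$$
v^t_k(s)=U_k^{t-1}+\min\{\beta_ts,\,U_k^{t-1}\}.
$$

1. Send $q^t_k=\sqrt{v_k^t(z_k^{t-1})}$ and $u^t_k=\sqrt{U_k^{t-1}}$ to the neighbors.
2. Set $g_k^t=(Mq^t)_k/q^t_k$ and $G_k^t=G_k^{t-1}+\beta_tg_k^t$.
3. Compute

$$
z_i^t=\arg\max_{z\in\mathcal Y_i}\Big\{\langle G_i^t,z\rangle+B_th_i(z)+2L_i\beta_t^2\sum_{k\in I_i}\int_0^{z_k}\frac{\psi'(s)}{v_k^t(s)}\,ds\Big\}.
$$

4. Set $V_k^t=v_k^t(z_k^t)$ and $U_k^t=\max\big\{V_k^t,\ \big((Mu^t)_k/C_k\big)^2\big\}$.

*Output.* Put $\bar y=B_T^{-1}\sum_{t=1}^T\beta_tz^t$ and $e=(U^T/B_T-\bar y)_+$. Return $\hat x_i=\sqrt{\hat y_i}$ and $\bar g_i$, where

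$$
\hat y_i=\frac{\bar y_i+\sum_{k\in I_i}e_k\pi^k}{1+\sum_{k\in I_i}e_k},\qquad\bar g=\frac{G^T}{B_T}.
\tag{5}
$$

A superscript $T$ on an iterate denotes its value in the last round.

The integrand in step 3 is continuous and strictly decreasing, so that step is a strictly concave problem. For (QP) its objective is separable. Besides $z\ge0$, it has one linear constraint, or two if a norm bound was added. The only operations that involve other agents are two multiplications by $M$.

The idea of the method is as follows. The vector $U^t$ tracks $\sum_{s\le t}\beta_sz^s$. Where $g^t$ is of order $C$, the curvature of $f$ in coordinate $k$ is at most of order $C_k/U_k$. Acceleration therefore calls for a regularization weight of order $C_k\beta_t^2/U_k$.

These weights are not monotone in $t$, and we control their changes through the shape of $\psi$. Let $b$ be the relative growth of $U_k$ in round $t$. In units of $C_k\beta_t$, the growth of $\beta_t$ costs $O(b/t)$, whereas the growth of $U_k$ earns order $b^2$. The net cost is $O(1/t^2)$ however small $U_k$ is. The cap in $v_k^t$ and the maximum in step 4 keep $g^t$ bounded.

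Three lemmas make this precise. They are proved in Appendix B.

**Lemma 3.** For every $t\ge1$,

$$
U^{t-1}\le V^t\le U^t\le2U^{t-1},\qquad g^t\le2C,\qquad f(U^t)\ge f(V^t)+\langle C,U^t-V^t\rangle .
$$

For $t\ge0$, define

$$
w_k^t=\frac{2C_k\beta_t^2}{V_k^t},\qquad
\Phi_t(z)=\langle G^t,z\rangle+B_th(z)+\sum_kw_k^t\psi(z_k),\qquad
\Psi_t=\max_{\mathcal Y}\Phi_t .
$$

**Lemma 4.** For every $t\ge1$,

$$
\Psi_t-\Psi_{t-1}\le f(V^t)-f(U^{t-1})+\beta_th(z^t)+32\|C\|_1 .
$$

**Lemma 5.** The point $\hat y$ belongs to $\mathcal Y$, and

$$
F(\hat y)\ge f(\bar y+e)+h(\bar y)-\langle C,e\rangle .
$$

We can now prove the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every $T\ge1$, the output of Algorithm 1 is feasible, satisfies $\operatorname{diag}(\bar g)\succeq M$, and obeys

$$
0\le F^*-F(\hat y)\le\Theta(\bar g)-F(\hat y)\le\frac{96}{T^2}\sum_in_iL_i\le\frac{96\,nL}{T^2}.
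$$

*Proof.* The vector $\bar g$ is a convex combination of $g^1,\dots,g^T$. Lemma 1 gives $\operatorname{diag}(\bar g)\succeq M$, so $F^*\le\Theta(\bar g)$. Since $0\le\psi\le1$ on $[0,1]$ and $\beta_0=225$,

$$
\Psi_T\ge B_T\,\Theta(\bar g),\qquad\Psi_0\le450\|C\|_1 .
$$

Let $J=\sum_{t=1}^T(U^t-V^t)\ge0$. Sum Lemma 4 over $t$, using Lemma 3, the concavity of $h$, and $f(U^0)\ge0$. This gives

$$
B_T\,\Theta(\bar g)\le f(U^T)-\langle C,J\rangle+B_Th(\bar y)+(32T+450)\|C\|_1 .
$$

Because $V^t-U^{t-1}\le\beta_tz^t$, we have $U^T\le U^0+J+B_T\bar y$. Hence $B_Te\le U^0+J$, and so

$$
-\langle C,J\rangle\le-B_T\langle C,e\rangle+225\|C\|_1 .
$$

Monotonicity and homogeneity give $f(U^T)\le B_Tf(\bar y+e)$. By Lemma 5,

$$
\Theta(\bar g)-F(\hat y)\le\frac{32T+675}{B_T}\,\|C\|_1 .
$$

Finally, $B_T\ge T^3/3+15T^2$, so the fraction is at most $96/T^2$. Also $\|C\|_1=\sum_in_iL_i$. ∎

By Theorems 1(a) and 2, error $\varepsilon L$ takes $\Theta(\varepsilon^{-1/2})$ rounds for each fixed $n\ge2$, uniformly over all networks. On nonnegative instances, (2) bounds the relative error by $96n^2/T^2$.

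### 4.2 Overlapping decomposition for blocks of arbitrary size

Long messages remove the dependence on $n$. Assume that the agents have distinct identifiers and know $N$, and let $d$ denote distance in the network. For $\varepsilon\in(0,1]$, put

$$
\kappa=\frac{\sqrt\varepsilon}2,\qquad R=\left\lceil\frac{\ln(1+\sqrt N)}{\ln(1+\kappa)}\right\rceil,
$$

$$
\varphi_\alpha(i)=(1+\kappa)^{(R-d(i,\alpha))_+}-1,\qquad\chi(i)=\frac{\varphi(i)}{\|\varphi(i)\|}\in\mathbb R^N_+ .
$$

**Lemma 6.** If $i=j$, or if $i$ and $j$ are neighbors, then $\langle\chi(i),\chi(j)\rangle\ge1-\varepsilon$.

*Proof.* See Appendix B.

**Algorithm 2.**

1. Each agent $\alpha$ collects the blocks $i$ with $\chi_\alpha(i)>0$. Over their constraint sets it computes a maximizer $y^\alpha$ of

$$
F_\alpha(y)=\sum_{k,l}\chi_\alpha(i(k))\,\chi_\alpha(i(l))\,M_{kl}\sqrt{y_ky_l}+\sum_i\chi_\alpha(i)^2h_i(y_i).
$$

2. Each agent $i$ returns the square root of $\hat y_i=\sum_\alpha\chi_\alpha(i)^2y_i^\alpha$.

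**Theorem 3.** Let Assumption 1 hold. Suppose either that Assumption 2 holds, or that

$$
A_0+\operatorname{diag}(\lambda_1A_1,\dots,\lambda_NA_N)\succ0
$$

for some $\lambda$ that is nonnegative on the inequality constraints. Then Algorithm 2 runs in at most $3R=O(\varepsilon^{-1/2}\log(N+1))$ rounds. Its output is feasible, and for every optimal solution $y^*$,

$$
F(\hat y)\ge F^*-\varepsilon f(y^*).
$$

In particular, $F(\hat y)\ge(1-\varepsilon)F^*$ on nonnegative instances.

*Proof.* See Appendix B.

Theorem 1(b) shows that this number of rounds is optimal up to an absolute constant when $\varepsilon\le10^{-4}$ and $N\ge1/\varepsilon$.

## 5 Robust least squares

Let $H$ be the data matrix of a least squares problem, with the right-hand side appended as its last column. For an estimate $\xi$, put $\bar\xi=(\xi^T,-1)^T$ and $r=H\bar\xi$. Partition the entries of $H$ into groups $E_1,\dots,E_N$ of size at most $n$, for instance according to the agent that measured them. Given budgets $\rho_i>0$, the worst-case squared residual is

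$$
\max_\Delta\ \|(H+\Delta)\bar\xi\|^2\qquad\text{s.t.}\quad\sum_{(a,c)\in E_i}\Delta_{ac}^2\le\rho_i\quad\forall i\in\mathcal N .
\tag{6}
$$

The partition into columns is treated in [1, Sect. 6]. Here the part<br>ition is arbitrary. Agents communicate when their groups meet a common row, and each knows the entries of $r$ and $\bar\xi$ for its own rows and columns.

**Corollary 1.** After $T$ rounds, Algorithm 1 gives a feasible perturbation whose value is at least $1-96n^2/T^2$ times the maximum in (6).

*Proof.* For $(a,c)\in E_i$, substitute

$$
\Delta_{ac}=\operatorname{sign}(r_a)\operatorname{sign}(\bar\xi_c)\sqrt{\rho_i}\,x_{ac},
$$

with $\operatorname{sign}(0)=1$, and put $\theta_{ac}=\sqrt{\rho_i}\,|\bar\xi_c|$. Each agent can do this locally. The constraints become unit balls, and the objective becomes

$$
\sum_a\Big(|r_a|+\sum_c\theta_{ac}x_{ac}\Big)^2 .
$$

Up to the constant $\|r\|^2\ge0$, this is a nonnegative instance. Apply Theorem 2 and (2). ∎

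## Appendix A: Proofs of Section 3

**Proof of Lemma 2.** Since $P\preceq I$, every feasible $x$ satisfies

$$
-f_0(x)\le N-\gamma\sum_i\big(1-x_{i,\mathcal N}^2\big).
\tag{7}
$$

Taking $x_{i,\mathcal N}=1$ for all $i$ shows that $F^*=N$.

Order the variables of each agent uniformly and independently at random. Fix a covered agent $i$ and a set $S\in\mathcal S$ containing its ball of radius $T+1$. At every agent $j\in S$, exchange the positions of $x_{j,S}$ and $x_{j,\mathcal N}$. This involution preserves the distribution of the orderings.

If $d(i,j)\le T$, then $j$ and all its neighbors lie in $S$. By (4), the exchange leaves the data held by $j$ unchanged. For fixed random bits it therefore leaves the output vector of $i$ unchanged, while interchanging the meanings of two of its entries.

Hence $\mathbb E\,x_{i,\mathcal N}^2=\mathbb E\,x_{i,S}^2$, and both are at most $1/2$. By (7), the error averaged over the orderings and the random bits is at least $\gamma N_0/2$. Some ordering attains this bound. ∎

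**Proof of Theorem 1(a).** Put $m=4(T+1)$, and let $N\ge2m$ be a multiple of $m$. Let $\mathcal G$ be a ring and $\mathcal S$ a partition of it into arcs of $m$ agents. Every block has two variables, half of the agents are covered, and $L\le2N$. For an arc $S$,

$$
1-\lambda_{\max}(P_S)=\frac43\sin^2\frac{\pi}{2(m+1)}\ge\frac4{3(m+1)^2}.
$$

Lemma 2 gives expected error at least

$$
\frac N{3(4T+5)^2}\ge\frac L{486\,T^2}.\qquad∎
$$

**Proof of Theorem 1(b).** We use the theorem of Erdős and Sachs [21]: for every $m\ge3$ there is a cubic graph with girth at least $m$ and at most $2^{m+1}$ vertices. Set

$$
\ell=\Big\lfloor\frac1{13\sqrt\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\log_2\frac N{3\ell}\Big\rfloor .
$$

The hypotheses give $\ell\ge7$, $\ell\ge1/(15\sqrt\varepsilon)$ and $m\ge1+\frac12\log_2N$.

Obtain $\mathcal G$ by replacing every edge of the cubic graph with a path of length $\ell$. It has $N'\le3\ell\,2^m\le N$ vertices and girth at least $m\ell$. Moreover,

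$$
T\le\frac\ell4\log_2N\le\frac{m\ell}2-2 .
$$

Thus every ball of radius $T+1$ induces a tree. Let $\mathcal S$ be the family of these balls, so that all agents are covered.

Let $X$ be a connected subset of some $S\in\mathcal S$, containing $\nu$ vertices that have degree three in $\mathcal G$. Since $X$ induces a tree, exactly $\nu+2$ edges leave it. Deleting those $\nu$ vertices leaves at most $2\nu+1$ paths, each with at most $\ell-1$ vertices. Therefore $|X|\le2\ell(\nu+2)$. Summing over components, at least $|X|/(2\ell)$ edges leave any subset $X$ of $S$.

Let $u$ be supported on $S$. Apply this bound to the level sets of $u^2$, and then use the Cauchy–Schwarz inequality, as in the proof of Cheeger's inequality:

$$
\frac{\|u\|^2}{2\ell}\le\sum_{\{i,j\}\text{ an edge}}|u_i^2-u_j^2|\le\sqrt{u^T\Lambda u}\,\sqrt6\,\|u\| .
$$

Hence Lemma 2 applies with $\gamma=1/(72\ell^2)$. The expected error is at least $N'/(144\ell^2)>\varepsilon N'=\varepsilon F^*$. ∎

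**Proof of Proposition 1.** On a ring with $N=2T+4$ agents, maximize $\sum_i\sigma_ix_ix_{i+1}$ subject to $x_i^2=1$, where $\sigma_i\in\{\pm1\}$. If $\prod_i\sigma_i=1$, a change of signs makes every $\sigma_i$ positive, and $F^*=L=N$.

The value of $\sigma_ix_ix_{i+1}$ at the output depends on the random bits and on at most $2T+3=N-1$ of the signs. Its expectation is therefore the same whether $\sigma$ is uniform subject to $\prod_i\sigma_i=1$ or subject to $\prod_i\sigma_i=-1$. The outputs are defined in the second case too, since every local view also occurs in the first.

In the second case the product of the $N$ terms is $-1$, so their sum is at most $N-2$. Thus in the first case the expected error is at least $2=L/(T+2)$. ∎

## Appendix B: Proofs of Section 4

**Proof of Lemma 3.** By construction, $U^{t-1}\le V^t\le2U^{t-1}$ and $V^t\le U^t$. We prove by induction that

$$
Mu^t\le\sqrt2\,Cu^t .
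\tag{8}
$$

For $t=1$, the vector $u^1$ is constant and $\sum_lM_{kl}\le C_k$ by (1).

If (8) holds at $t$, both terms in the maximum of step 4 are at most $2U_k^{t-1}$. Hence $U^t\le2U^{t-1}$, that is, $u^{t+1}\le\sqrt2\,u^t$. Step 4 also gives $Mu^t\le Cu^{t+1}$. Therefore

$$
Mu^{t+1}\le\sqrt2\,Mu^t\le\sqrt2\,Cu^{t+1},
$$

which completes the induction. Since $u^t\le q^t\le\sqrt2\,u^t$, inequality (8) yields $g^t\le2C$.

For the last claim put $\eta=\sqrt{U^t}-\sqrt{V^t}\ge0$. Whenever $\eta_k>0$,

$$
(M\sqrt{V^t})_k\ge(Mu^t)_k=C_k\sqrt{U_k^t}.
$$

As $M$ and $\eta$ are nonnegative,

$$
f(U^t)-f(V^t)\ge2\eta^TM\sqrt{V^t}\ge2\sum_kC_k\eta_k\sqrt{U_k^t}\ge\langle C,U^t-V^t\rangle .\qquad∎
$$

**Proof of Lemma 4.**

*Step 1: the local update maximizes $\Phi_t$.* At $z^t$, the derivative of the integral term of step 3 in coordinate $k$ is $w_k^t\psi'(z_k^t)$. The other terms are concave, so optimality gives

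$$
\langle G^t,z-z^t\rangle+B_t\big(h(z)-h(z^t)\big)+\sum_kw_k^t\psi'(z_k^t)(z_k-z_k^t)\le0\qquad\forall z\in\mathcal Y .
$$

Since $\psi''=-2$, it follows that

$$
\Phi_t(z)\le\Phi_t(z^t)-\sum_kw_k^t(z_k-z_k^t)^2\qquad\forall z\in\mathcal Y .
\tag{9}
$$

This also holds for $t=0$, because $w^0$ is constant on each block. In particular, $\Psi_t=\Phi_t(z^t)$.

Write $\zeta=z^t-z^{t-1}$. Applying (9) at time $t-1$ to $z=z^t$ gives

$$
\Psi_t-\Psi_{t-1}\le\beta_t\big(\langle g^t,z^t\rangle+h(z^t)\big)+\sum_k(w_k^t-w_k^{t-1})\psi(z_k^t)-\sum_kw_k^{t-1}\zeta_k^2 .
\tag{10}
$$

*Step 2: progress of the coupling term.* The function $v_k^t$ is $\beta_t$-Lipschitz and at least $U_k^{t-1}$. Hence

$$
\Big(\sqrt{V_k^t}-q_k^t\Big)^2\le\frac{\beta_t^2\zeta_k^2}{4U_k^{t-1}} .
$$

Apply Lemma 1 with $q=q^t$, using its lower bound at $U^{t-1}$ and its upper bound at $V^t$. Since $g^t\le2C$,

$$
f(V^t)-f(U^{t-1})\ge\langle g^t,V^t-U^{t-1}\rangle-\sum_k\frac{C_k\beta_t^2}{U_k^{t-1}}\zeta_k^2 .
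\tag{11}
$$

Furthermore, $V^t-U^{t-1}=\beta_tz^t-(\beta_tz^t-U^{t-1})_+$. Combining (10) and (11), and using $g^t\le2C$ again, we see that it suffices to prove $\mathcal E_k\le32C_k$ for

$$
\mathcal E_k=\Big(\frac{C_k\beta_t^2}{U_k^{t-1}}-w_k^{t-1}\Big)\zeta_k^2+2C_k\big(\beta_tz_k^t-U_k^{t-1}\big)_++(w_k^t-w_k^{t-1})\psi(z_k^t).
$$

*Step 3: one coordinate.* Abbreviate $c=C_k$, $\beta=\beta_t$, $U=U_k^{t-1}$ and $z=z_k^t\in[0,1]$. Put

$$
b=\frac{\beta z}U,\qquad\delta=\frac4{t+15}\le\frac14 .
$$

We have $(\beta_{t-1}/\beta_t)^2\ge1-\delta$ and $V_k^{t-1}\le U$. Thus

$$
w_k^{t-1}\ge(1-\delta)\frac{2c\beta^2}U\ge\frac{c\beta^2}U,
$$

so the first term of $\mathcal E_k$ is nonpositive. Next, $V_k^t=U(1+\min\{b,1\})$ gives

$$
w_k^t\le\frac{2c\beta^2}U\Big(1-\frac{\min\{b,1\}}2\Big).
$$

Since $\beta^2\psi(z)/U=\beta b(2-z)$, we obtain

$$
\mathcal E_k\le2cU(b-1)_++2c\beta\,b\,(2-z)\Big(\delta-\frac{\min\{b,1\}}2\Big).
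\tag{12}
$$

If $b\le1$, the first term of (12) vanishes and $b(\delta-b/2)\le\delta^2/2$. Hence $\mathcal E_k\le2c\beta\delta^2=32c$.

If $b>1$, the second term of (12) is at most $-c\beta b/2$. Since $U\le\beta/b$ and $(b-1)/b\le b/4$, the first term is at most $c\beta b/2$. Hence $\mathcal E_k\le0$. ∎

**Proof of Lemma 5.** Put $s_i=\sum_{k\in I_i}e_k$. By (5), $\hat y_i$ is a convex combination of points of $\mathcal Y_i$, in which $\bar y_i$ has weight $1/(1+s_i)$. So $\hat y$ is feasible, and concavity gives

$$
h_i(\hat y_i)\ge h_i(\bar y_i)-s_i\operatorname{osc}h_i .
$$

The choice of $\pi^k$ gives $\bar y_k+e_k\le(1+s_{i(k)})\hat y_k$. Using $\hat y\le1$ and $\sqrt{(1+s)(1+s')}\le1+(s+s')/2$, we get

$$
f(\bar y+e)\le f(\hat y)+\sum_is_i\sum_{k\in I_i}\sum_lM_{kl}.
$$

The two losses add up to $\sum_is_iL_i=\langle C,e\rangle$. ∎

**Proof of Lemma 6.** The case $i=j$ is immediate. For neighbors $i,j$, the numbers $1+\varphi_\alpha(i)$ and $1+\varphi_\alpha(j)$ differ by a factor of at most $1+\kappa$. Therefore

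$$
|\varphi_\alpha(i)-\varphi_\alpha(j)|\le\kappa\big(1+\varphi_\alpha(i)\big).
$$

The choice of $R$ gives $\|\varphi(i)\|\ge\varphi_i(i)\ge\sqrt N$. It follows that

$$
\|\varphi(i)-\varphi(j)\|\le2\kappa\|\varphi(i)\| .
$$

So the unit vector $\chi(i)$ is within distance $\sqrt\varepsilon$ of the line through $\chi(j)$, and $\langle\chi(i),\chi(j)\rangle^2\ge1-\varepsilon$. This inner product lies in $[0,1]$, so it is at least its square. ∎

**Proof of Theorem 3.** Under Assumption 2, all the required maximizers exist by compactness.

In the other case, substitute $u_i=\chi_\alpha(i)x_i$. The problem of agent $\alpha$ becomes the minimization of

$$
u^TA_0u+2\sum_i\chi_\alpha(i)\,(b_0)_i^Tu_i
$$

subject to $u_i^TA_iu_i+\chi_\alpha(i)^2c_i\unlhd0$, with $u_i=0$ on the blocks it did not collect. Adding the constraints with multipliers $\lambda_i$ bounds this objective below by a coercive quadratic on its nonempty closed feasible set. So the optimum is attained. The same argument applies to (QP).

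The weights $\chi(i)$ are computed in $R$ rounds, and $\chi_\alpha(i)>0$ only if $d(i,\alpha)<R$. Collecting the local problems and returning their solutions takes at most $2R$ further rounds.

Each $\hat y_i$ is a convex combination of points of $\mathcal Y_i$, so $\hat y$ is feasible. The Cauchy–Schwarz inequality gives

$$
\sqrt{\hat y_k\hat y_l}\ge\sum_\alpha\chi_\alpha(i(k))\,\chi_\alpha(i(l))\sqrt{y_k^\alpha y_l^\alpha}.
$$

Together with the concavity of the $h_i$ and the optimality of each $y^\alpha$, this yields

$$
F(\hat y)\ge\sum_\alpha F_\alpha(y^\alpha)\ge\sum_\alpha F_\alpha(y^*)
=h(y^*)+\sum_{k,l}\big\langle\chi(i(k)),\chi(i(l))\big\rangle M_{kl}\sqrt{y_k^*y_l^*}.
$$

By Lemma 6, the right-hand side is at least $F^*-\varepsilon f(y^*)$. The last assertion of the theorem follows from (2). ∎
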